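# Model Aggregation from Few Risk Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has $N$ candidate models and knows the distribution of the inputs. It sees no labels, but it may submit any predictor and observe its risk. How many such evaluations are needed to do as well as the best candidate? We determine this query complexity for the two standard losses. Under squared loss, $\Theta(\sqrt N)$ evaluations are necessary and sufficient to produce a predictor that is at least as good as every candidate, with no excess risk and no assumption on the candidates. Under zero-one loss with excess risk $\varepsilon$, the answer is $\min\{N,\,N^{1/3}\varepsilon^{-2/3},\,\varepsilon^{-2}\}$ up to logarithmic factors. Both results improve polynomially on evaluating every candidate and on linear sketching. We show that these savings require both randomization and an output outside the candidate list. We also extend the square-root bound to black-box smooth, strongly convex objectives.

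## 1. Introduction

Predictive models are often assessed on data that their developer cannot inspect. A benchmark server or a data owner accepts a predictor and returns a single number, its average loss. When submissions are limited, the relevant resource is the number of evaluations.

The traditional approach is *model selection*: evaluate each of $N$ candidates and keep the best. If an excess risk of $\varepsilon$ is acceptable, random linear sketches reduce the count to $O(\varepsilon^{-2}\log N)$. To our knowledge, the smaller of these two numbers is the best general bound available for classification. The best bound we know for matching the best regression model exactly is $N$.

An alternative is *model aggregation*, where the output may be a new predictor. Aggregation is known to improve statistical rates. However, standard aggregation procedures use the risk of every candidate, so they save no evaluations.

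This paper determines how many evaluations aggregation needs. The query model is classical, although we have not seen this question posed explicitly. Our algorithms rest on one observation. A sketch is inaccurate only when the labels correlate with many combinations of the candidates. In that case the sketch reveals enough of this correlation to build a predictor that beats them all. Our contributions are as follows.

- **Optimal Query Complexity for Squared Loss.** Matching the best candidate with probability $1-\delta$ takes $\Theta(\min\{N,\sqrt{N\log(1/\delta)}\})$ evaluations. The bounds agree up to a universal constant.

- **Near-Optimal Query Complexity for Classification.** We identify an intermediate regime in which the complexity is $N^{1/3}\varepsilon^{-2/3}$, up to logarithms. At $\varepsilon=N^{-1/2}$, this is $N^{2/3}$ in place of $N$.

- **Separations and a Nonlinear Extension.** Neither deterministic learners nor learners that output a candidate can improve polynomially on the earlier bounds. The square-root saving persists when the objective is an unknown, well-conditioned convex function.

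**Paper Organization.** Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 gives the algorithms. Section 5 states and proves the main theorems, Section 6 treats convex objectives, and Section 7 concludes. Supporting proofs are in the Electronic Companion.

## 2. Related Literature

**Learning by Distances and Statistical Queries.** Ben-David et al. (1995) introduced learning from the error rates of submitted hypotheses. For a known input distribution, these queries are equivalent to the statistical queries of Kearns (1998); see Bshouty and Feldman (2002). Statistical query complexity is characterized up to polynomial factors (Blum et al. 1994, Szörényi 2009, Feldman 2012), and strong distribution-free bounds are known (Gollakota et al. 2020). Those lower bounds rely on an adversary who perturbs the answers, and they vanish for an exact oracle. We determine the exponents for classes of size $N$, and our lower bounds hold for exact answers. Kane et al. (2019) study agnostic learning under a different budget, communication between two data holders.

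**Aggregation and Leaderboards.** Tsybakov (2003) established optimal statistical rates of aggregation. We use the star algorithm of Audibert (2007) and a version of its geometric inequality due to Liang et al. (2015). Töscher et al. (2009) blend regression models using their leaderboard scores. Balsubramani and Freund (2015) combine classifiers using their error rates and unlabeled data, by a duality argument related to one of our steps. Both use one score per candidate. Blum and Hardt (2015) show that scores of random submissions can be combined into a predictor with nontrivial accuracy. We use this effect to compensate for sketching error.

**Sketching and Search.** Our estimates use Gaussian inner-product sketches in the style of Alon et al. (1999). The closest sketching results concern sparse recovery with approximation factor greater than one (Cohen et al. 2009). In particular, Price and Woodruff (2011) show that a dense output improves the cost of factor $1+\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. We obtain factor one, for arbitrary dictionaries. Our lower bounds use the information calculation for adaptive sensing of Arias-Castro et al. (2013). The rate $\sqrt{N\log(1/\delta)}$ is also that of quantum search (Buhrman et al. 1999), but our algorithms are classical.

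## 3. Learning from Risk Evaluations

Let $(X,Y)$ be an input and its label. The distribution of $X$ is known, and $\eta(x)=\mathbb E[Y\mid X=x]$ is unknown. Inner products and norms of functions are taken in $L_2$ of the input distribution. Those of vectors are Euclidean. We consider two risks.

1. *Squared loss.* Labels and predictors are square integrable, and
$$R_{\rm sq}(f)=\mathbb E(f(X)-Y)^2=\mathbb EY^2-2\langle f,\eta\rangle+\|f\|^2 .$$
2. *Zero-one loss.* Here $Y\in\{\pm1\}$, and $f(x)\in[0,1]$ is the probability of predicting $+1$. Candidates take values in $\{0,1\}$. The error probability is
$$R_{01}(f)=\tfrac12-\langle f-\tfrac12,\eta\rangle .$$

A query submits a predictor and receives its exact risk. Under squared loss, after an initial query of $f=0$, one query reveals $\langle\phi,\eta\rangle$ for any $\phi\in L_2$. Under zero-one loss, querying $\frac12+\phi/(2B)$ reveals $\langle\phi,\eta\rangle$ whenever $|\phi|\le B$. We call this *measuring* a linear functional of $\eta$. Conversely, when $Y\in\{\pm1\}$, every answer is a known affine function of $\eta$.

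### 3.1. Background: Model Selection by Sketching

Let $\phi_1,\dots,\phi_n$ be bounded functions with Gram matrix $\Sigma$, and let $c_i=\langle\phi_i,\eta\rangle$. For $\lambda>0$, put $M=(\Sigma+\lambda I)^{1/2}$. Throughout, a *Gaussian matrix* has independent standard normal entries. For an $m\times n$ Gaussian matrix $G$, measuring $GM^{-1}c$ takes $m$ queries and gives the estimate
$$\hat c=\tfrac1m MG^\top(GM^{-1}c).\tag{1}$$
Taking the $\phi_i$ to be the candidate classifiers and $\lambda=1$ selects an $\varepsilon$-optimal candidate with $O(\varepsilon^{-2}\log(N/\delta))$ queries, by Lemma 2 below.

### 3.2. Our Main Problem: Model Aggregation

Given candidates $h_1,\dots,h_N$, a randomized learner makes adaptive queries and outputs any predictor $\hat f$. For every label distribution, it must satisfy
$$\mathbb P\Big(R(\hat f)\le\min_iR(h_i)+\varepsilon\Big)\ge1-\delta .$$
Let $Q_{\rm sq}(N,\varepsilon,\delta)$ and $Q_{01}(N,\varepsilon,\delta)$ be the least query budgets that suffice for all input distributions and all candidate lists. A learner is *proper* if it always outputs a candidate.

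The function $\eta$ is real-valued, and this matters for our lower bounds. If the labels were known to be deterministic bits on a finite test set, a single answer of unlimited precision could encode them all.

## 4. Aggregation by Sketching and Residual Correction

Both algorithms fit a preliminary estimate to one sketch and correct it with an independent sketch of its residual. The correction has the form of the doubly robust score (Dudík et al. 2014), in the version for linear feedback used by Hu et al. (2024). Below, $C_0$ is the universal constant in Lemma 1.

### 4.1. Squared Loss

Start with the list $A$ of all candidates. In round $j=1,2,\dots$, let $n=|A|$ and $V=\operatorname{span}(A)$, and let $y$ be the projection of $\eta$ onto $V$. On $V$, the risk equals $\|f-y\|^2$ plus a constant. Use orthonormal coordinates on $V$, and set
$$\delta_j=\delta2^{-j},\qquad s=\lceil12/\delta_j\rceil,\qquad \ell=\log(3s^2/\delta_j),\qquad m=\lceil20C_0\sqrt{n\ell}\rceil .$$
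If $m\ge\dim V$, measure $y$ completely, record it, and stop. Otherwise, do the following.

1. **Sketch.** Measure $Gy$ for a Gaussian matrix $G$ with $m$ rows. Write $\|u\|_G=\|Gu\|/\sqrt m$.
2. **Fit.** Draw a uniformly random sublist $S\subseteq A$ of size $\min\{s,n\}$ and apply the *star rule*. First, $f_0$ minimizes $\|h-y\|_G$ over $h\in S$. Second, $f_1$ minimizes $\|f-y\|_G$ over the segments $[f_0,h]$, $h\in S$. Break ties by smallest index and then by proximity to $f_0$. The rule *selects* the endpoints of the chosen segment.
3. **Correct.** Measure $Zy$ for an independent Gaussian matrix $Z$ with $m$ rows. With $Z^\dagger$ the pseudo-inverse, record
$$f_2=f_1+Z^\dagger(Zy-Zf_1).$$
4. **Eliminate.** A candidate $h\in A\setminus S$ *survives* if the star rule on $S\cup\{h\}$ selects it. Checking this needs no queries. Stop if there are no survivors or more than $n/2$. Otherwise, replace $A$ by the survivors.

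Finally, evaluate the recorded predictors and output the best. Step 4 follows the sampling method of Clarkson (1995), and we count survivors as in Gärtner and Welzl (2001).

### 4.2. Zero-One Loss

A classifier must stay in $[0,1]$, so there is little room for a correction where the candidates nearly agree. However, differences between candidates are cheap to estimate there. We therefore split the input space in two.

The subroutine $\mathrm{Refine}(A,\Delta)$ takes a list of $n$ candidates and a scale $\Delta\in(\varepsilon,1]$. Let $L=\log(6N^2/(\varepsilon\delta))$ and $p=\lceil\log_2(2/\varepsilon)\rceil$. For a large universal constant $C_1$, set
$$\beta=\frac{\varepsilon}{4\Delta},\qquad m=\Big\lceil C_1L\Big(\frac n{\beta\Delta^2}\Big)^{1/3}\Big\rceil,\qquad\theta=\frac{\beta\Delta^2m}{800C_0^2L}.$$
Let $\bar f$ be the average of the candidates in $A$, and let $v=\bar f(1-\bar f)$ be their pointwise variance. Define
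$$\phi_i=(h_i-\bar f)\mathbf 1\{v\ge\theta\},\qquad\phi_i'=(h_i-\bar f)\mathbf 1\{v<\theta\},\qquad c_i=\langle\phi_i,\eta\rangle,\qquad c_i'=\langle\phi_i',\eta\rangle .$$
For $w\in\mathbb R^n$, let $u_w=\sum_iw_i\phi_i/v$, with value zero where $v<\theta$. Let $\|w\|_*=\|u_w\|_{L_p}$. The set
$$K=\{z\in\mathbb R^n:\ w^\top z\le3\Delta\|w\|_*\text{ for all }w\}$$
is compact, convex and symmetric, and its support function is $3\Delta\|\cdot\|_*$.

1. **Defer.** Set aside the candidates with $\|\phi_i'\|^2>\theta/\beta$. Compute $\hat c'$ by (1), applied to the $\phi_i'$ with $\lambda=\theta$.
2. **Improve.** Measure $Gc$ for a fresh $m\times n$ Gaussian matrix. If $Gc\notin GK$, find $w$ in the row space of $G$ with $\|w\|_*=1$ and $w^\top c>3\Delta$. Return the classifier
$$f=\bar f+v\cdot\operatorname{clip}_{[-1,1]}(u_w/2).$$
3. **Correct.** Otherwise, choose $z\in K$ with $Gz=Gc$. Measure $Zc$ for another $m\times n$ Gaussian matrix, and set
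$$\hat c=z+\tfrac1mZ^\top(Zc-Zz).$$
4. **Eliminate.** Among the candidates not deferred, return those whose score $\hat c_i+\hat c_i'$ is within $\Delta/4$ of the largest.

A *pass* applies Refine to the current list with $\Delta=1,\frac12,\frac14,\dots$ for as long as $\Delta>\varepsilon$. If Step 2 returns a classifier, the pass records it and ends. Otherwise, it records any member of the final list. The next pass starts from all candidates deferred in this one. When none remain, evaluate the recorded classifiers and output the best.

## 5. Theoretical Analysis

### 5.1. Preliminaries

We say that $G$ has *distortion* $\vartheta$ on a subspace $U$ if
$$|\langle Gu,Gu'\rangle/m-\langle u,u'\rangle|\le\vartheta\|u\|\|u'\|\qquad\text{for all }u,u'\in U.$$
The letter $g$ denotes a standard normal vector. We use three known facts.

**Lemma 1.** *Let $G$ be an $m\times D$ Gaussian matrix.*

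*(a) There is a universal $C_0\ge1$ such that, if $1\le\ell\le m$ and $U$ is a fixed subspace of dimension at most $3\ell$, then $G$ has distortion $C_0\sqrt{\ell/m}$ on $U$ with probability at least $1-e^{-\ell}$.*

*(b) If $m<D$ and $u$ is fixed, then $\|G^\dagger Gu\|^2\ge\frac m{2D}\|u\|^2$ with probability at least $1-e^{-m/11}$.*

*(c) If $T$ is a nonempty closed subset of the unit sphere and $t>0$, then with probability at least $1-e^{-t^2/2}$,*
$$\min_{u\in T}\|Gu\|\ge\sqrt{m-1}-\mathbb E\max_{u\in T}g^\top u-t .$$

Part (a) follows from the singular value bounds of Davidson and Szarek (2001, Theorem II.13). Part (b) is a case of Dasgupta and Gupta (2003, Lemma 2.2). Part (c) is Gordon (1988, Corollary 1.2) combined with Gaussian concentration.

The next two lemmas, and Lemmas 4 and 5 below, are proved in Section EC.1.

**Lemma 2.** *If $\|\eta\|\le1$ and $1\le\ell\le m$, then for each $i$ the estimate (1) satisfies $|\hat c_i-c_i|\le C_0\sqrt{(\|\phi_i\|^2+\lambda)\ell/m}$ with probability at least $1-e^{-\ell}$.*

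**Lemma 3.** *A randomized procedure makes $m\le N$ adaptive linear measurements of $u\in\mathbb R^N$. Without loss of generality, its measurement vectors are orthonormal. Let $\hat u$ be the projection of $u$ onto their span. Let $P_0$ and $P_i$ be the laws of the transcript, including the random seed, when $u=\sigma g$ and $u=\sigma g+ae_i$, respectively. Then*
$$\frac1N\sum_{i=1}^N\mathrm{KL}(P_0\|P_i)=\frac{ma^2}{2N\sigma^2},\qquad\mathbb E_0\|\hat u\|^2=m\sigma^2,\qquad\mathbb E_0\|\hat u\|_\infty\le\sigma\sqrt{2\log(2N)} .$$

In our lower bounds, $Y\in\{\pm1\}$ and $\eta$ is an affine function of $u$. Call $u$ *valid* if $|\eta|\le1$ on the input space. For invalid $u$, we run the learner on the answers given by the same affine formulas, and we count the run as a failure.

### 5.2. Main Theorems

**Theorem 1.** *For all $N\ge2$ and $\delta\in(0,\frac14]$, with universal implied constants,*
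$$Q_{\rm sq}(N,0,\delta)=\Theta\Big(\min\big\{N,\sqrt{N\log(1/\delta)}\big\}\Big).$$

**Theorem 2.** *Let $N\ge2$ and $\varepsilon,\delta\in(0,\frac14]$, and put $r=\min\{N,\,N^{1/3}\varepsilon^{-2/3},\,\varepsilon^{-2}\}$. For a universal constant $C$,*
$$\frac{r}{C\log^3r}\le Q_{01}(N,\varepsilon,\delta)\le C\,r\log\frac N{\varepsilon\delta}.$$

Up to logarithmic factors, Theorem 2 has three regimes.

1. *Few candidates.* If $N\le1/\varepsilon$, evaluating every candidate is optimal.
2. *Intermediate.* If $1/\varepsilon\le N\le\varepsilon^{-4}$, the algorithm of Section 4.2 is optimal.
3. *Many candidates.* If $N\ge\varepsilon^{-4}$, the sketch (1) is optimal.

The next proposition, proved in Section EC.2, shows which features of our algorithms are necessary.

**Proposition 1.** *Consider zero-one loss with $\varepsilon\ge0$, or squared loss with $\varepsilon=0$. Let $n\ge2$ be a power of two with $n\le N$ and $100n\varepsilon^2\le1$. In the worst case, a deterministic learner needs at least $n/2$ queries, and a proper learner with $\delta\le\frac14$ needs $\Omega(n/\log n)$.*

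#### 5.2.1. Byproduct: Sparse Approximation with Factor One

The same method competes with sparse combinations of the candidates, without any incoherence assumption. The proof is in Section EC.2.

**Corollary 1.** *Let $1\le k\le N$ and $\delta\in(0,\frac14]$. With $O\big(\sqrt{N(k\log(eN/k)+\log(1/\delta))}\big)$ nonadaptive queries, a learner can output a predictor whose squared risk is, with probability at least $1-\delta$, at most that of every linear combination of $k$ candidates.*

### 5.3. Proof of Theorem 1

**Upper bound.** The key point is that the star rule loses only the *square* of the distortion.

**Lemma 4.** *Suppose that*
$$\|f_0-y\|_G\le\|h-y\|_G,\qquad\|f_1-y\|_G\le\|\tfrac12(f_0+h)-y\|_G,$$
*and that $f_1$ minimizes $\|\cdot-y\|_G$ on $[f_0,f_1]$. If $G$ has distortion $\vartheta\le\frac1{20}$ on $\operatorname{span}(f_1-h,\,h-y)$, then*
$$\|f_1-y\|^2\le(1+18\vartheta^2)\|h-y\|^2 .$$

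Fix a best candidate $h^*$, and condition on the history before a round with $h^*\in A$. If $m\ge\dim V$, the recorded predictor $y$ is at least as good as $h^*$.

Otherwise $m<n$. Since $m^2\ge400C_0^2n\ell$, we have $m\ge400C_0^2\ell$, and $\vartheta=C_0\sqrt{\ell/m}$ satisfies
$$\vartheta\le\frac1{20},\qquad18\vartheta^2\le\frac m{2n}.\tag{2}$$
Each of the following events fails with probability at most $\delta_j/3$.

(i) *$G$ has distortion $\vartheta$ on $\operatorname{span}(h-h^*,h'-h^*,y-h^*)$ for all $h,h'\in S$.* Condition on $S$, apply Lemma 1(a), and take a union bound over at most $s^2$ pairs.

(ii) *$\|f_2-y\|^2\le(1-\frac m{2n})\|f_1-y\|^2$.* We have $y-f_2=(I-Z^\dagger Z)(y-f_1)$, and $Z$ is independent of $f_1$. Apply Lemma 1(b).

(iii) *At most $n/2$ candidates survive.* There are none if $s\ge n$. Otherwise, fix $G$ and draw $h$ uniformly from $A\setminus S$. Given the set $S\cup\{h\}$, the element $h$ is uniform in it, and the star rule selects at most two of its members. The expected number of survivors is therefore at most $2n/(s+1)$. By Markov's inequality, the failure probability is at most $4/(s+1)$.

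Suppose that all three events hold and that $h^*$ does not survive. Then the star rule has the same output on $S$ and on $S\cup\{h^*\}$, so Lemma 4 applies with $h=h^*$. By (2),
$$\|f_2-y\|^2\le\Big(1-\frac m{2n}\Big)(1+18\vartheta^2)\|h^*-y\|^2\le\|h^*-y\|^2 .$$
Thus each round either records a predictor as good as $h^*$ or passes $h^*$ to a list of at most half the size. The second alternative cannot occur forever. The total failure probability is at most $\sum_j\delta_j=\delta$.

On every run, the number of queries is
$$O\Big(\sum_{j\ge1}\sqrt{N2^{-j}\,(j+\log(1/\delta))}\Big)=O\big(\sqrt{N\log(1/\delta)}\big).$$
Evaluating all candidates gives the alternative bound $N$.

**Lower bound.** Suppose that a learner succeeds with $q$ queries. Then $q\ge1$, as the two constant candidates with constant labels show. Put $m=q+1$ and $\ell=\log(1/\delta)$. We may assume $m\le N$.

Let $X$ be uniform on $N$ points, with an orthonormal basis $\psi_1,\dots,\psi_N$ of $L_2$. Set
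$$h_i=a\psi_i,\qquad\eta=\sum_iu_i\psi_i,\qquad a^2=64\sigma^2\max\{m,\ell\}.$$
Take $\sigma$ so small that $u$ is invalid with probability at most $\delta^2$ under each model in Lemma 3.

Append a measurement of $\langle\hat f,\eta\rangle$. The coefficient vector of $\hat f$ then lies in the measured span, so $R_{\rm sq}(\hat f)\ge1-\|\hat u\|^2$.

Under model $i$, we have $R_{\rm sq}(h_i)=1-a^2-2a\sigma g_i$. This is at most $1-a^2/2$ except with probability $e^{-a^2/(32\sigma^2)}\le\delta^2$. Hence the transcript event $E=\{\|\hat u\|^2<a^2/2\}$ satisfies
$$P_i(E)\le\delta+2\delta^2\le\tfrac32\delta .$$
Markov's inequality gives $P_0(E)\ge31/32$. The binary entropy of $1/32$ is below $0.14$, so data processing yields
$$\mathrm{KL}(P_0\|P_i)\ge\tfrac{31}{32}\log\tfrac2{3\delta}-0.14\ge\ell/2 .$$
Lemma 3 now gives $N\ell\le64m\max\{m,\ell\}$. Therefore $q\ge m/2\ge\min\{N,\sqrt{N\ell}\}/128$. ∎

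### 5.4. Proof of Theorem 2

**Upper bound.** The bounds $N$ and $O(\varepsilon^{-2}\log(N/\delta))$ come from model selection. It remains to analyze Section 4.2. We need a standard consequence of Gordon's inequality, in a form that does not require $c\in K$.

**Lemma 5.** *Let $K$ be compact, convex and symmetric, with $\mathbb E\max_{z\in K}g^\top z\le W$ for some $W>0$. Fix $c$, and let $m\ge64$. With probability at least $1-e^{-m/32}$, every $z\in K$ satisfies*
$$\|z-c\|\le\max\{8W,\ 4\|G(z-c)\|\}/\sqrt m .$$

Consider one call of Refine, conditional on the preceding history.

*Step I: Few candidates are deferred.* The average of $\|\phi_i'\|^2$ is $\mathbb E[v\mathbf 1\{v<\theta\}]\le\theta$, so at most $\beta n$ candidates are deferred. By Lemma 2, with probability at least $1-ne^{-L}$, all the others satisfy
$$|\hat c_i'-c_i'|\le C_0\sqrt{2\theta L/(\beta m)}=\Delta/20 .$$

*Step II: A returned classifier gains at least $\Delta$.* Suppose that $Gc\notin GK$. Strict separation gives $w$ in the row space of $G$ with $w^\top c>3\Delta\|w\|_*$. If $\|w\|_*=0$, then $\sum_iw_i\phi_i=0$ almost surely, which would force $w^\top c=0$. We can therefore normalize $\|w\|_*=1$.

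The returned $f$ takes values in $[0,1]$ because $v\le\min\{\bar f,1-\bar f\}$. Since $v\le\frac14$ and $|\eta|\le1$,
$$\langle f-\bar f,\eta\rangle\ge\tfrac12w^\top c-\tfrac14\mathbb E\big[|u_w/2|\,\mathbf 1\{|u_w|>2\}\big]\ge\tfrac32\Delta-\tfrac142^{-p}\ge\Delta .$$

*Step III: Otherwise, the scores are accurate.* Where $v(x)\ge\theta$, the variable $u_g(x)$ is centered normal with variance $n/v(x)\le n/\theta$. The $L_p$ norm of a standard normal variable is at most $\sqrt p$. By Jensen's inequality,
$$\mathbb E\max_{z\in K}g^\top z=3\Delta\,\mathbb E\|g\|_*\le W:=3\Delta\sqrt{pn/\theta}.$$
Lemma 5 gives $\|z-c\|\le8W/\sqrt m$ for the chosen $z$. Next, condition on $G$ and apply Lemma 1(a) to $Z$ on each $\operatorname{span}(e_i,c-z)$. Using the definition of $\theta$ and $p\le2L$,
$$|\hat c_i-c_i|\le\frac{8C_0W\sqrt L}m\le960\,C_0^2\Delta\sqrt{\frac{L^3n}{\beta\Delta^2m^3}}\le\frac\Delta{20}$$
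when $C_1$ is large. Thus, except with probability $(2n+1)e^{-L}$, every score used for elimination is within $\Delta/10$ of $\langle h_i-\bar f,\eta\rangle$.

*Step IV: Combining the calls.* The values of $\beta$ in a pass sum to at most $\frac12$, so each pass defers at most half of its input. There are at most $(1+\log_2N)(1+\log_2(1/\varepsilon))$ calls. By the choice of $L$, all scores are accurate with probability at least $1-\delta$.

On this event, the risks in the list differ by at most $\Delta$ at the start of each call. This is clear for $\Delta=1$. If scores have error at most $\Delta/8$, elimination keeps every best nondeferred candidate, and it keeps only candidates within $\Delta/2$ of these. The claim follows by induction.

Consider a pass whose input contains a best candidate $h^*$ and which does not defer it. If the pass returns a classifier $f$ from Step 2, then $R_{01}(f)\le R_{01}(\bar f)-\Delta\le R_{01}(h^*)$. Otherwise, its final list contains $h^*$ and has risks within $\varepsilon$ of each other. Such a pass exists because the input sizes halve.

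A call costs $O(L(n/(\varepsilon\Delta))^{1/3})$ queries. Summing the geometric series over $\Delta$ and over passes gives $O(LN^{1/3}\varepsilon^{-2/3})$.

**Lower bound.** We hide one good candidate in Gaussian noise. A negative offset in $\eta$ prevents the learner from profiting from the noise it measures.

At least one query is necessary, again by considering constant labels. So we may assume that $r$, and hence both $N$ and $1/\varepsilon$, exceed a large constant. Put $\gamma=128\varepsilon$. If $N<1/\gamma$, increase $\varepsilon$ until $\gamma=1/N$. If $N>\gamma^{-4}$, use only $\lfloor\gamma^{-4}\rfloor$ distinct candidates. These changes make the problem easier and alter $r$ by at most a constant factor.

We may thus assume $1/\gamma\le N\le\gamma^{-4}$. For the rest of the proof, set
$$\rho=N^{1/3}\gamma^{-2/3},\quad L=\log N,\quad\theta=\frac{\rho\gamma^2}2,\quad a=\frac\gamma{8\theta},\quad b=\frac a{16},\quad\sigma^2=\frac{c_1a^2\rho}{NL^3},$$
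where $c_1=10^{-7}$. Then $\rho=\Theta(r)$, and
$$\sqrt N\le\rho\le N,\quad\frac1{2N}\le\frac\gamma2\le\theta\le\frac12,\quad a\le\frac14,\quad\theta\rho^2=\frac N2,\quad\varepsilon=\frac{a\theta}{16}.$$

*Step I: The instance.* Let $x\in\{0,1\}^N$ have independent Bernoulli$(\theta)$ coordinates. Define
$$h_i(x)=x_i,\qquad\psi(x)=(x-\theta\mathbf 1)\,\mathbf 1\{\|x\|_1\le6\theta N\},\qquad\eta(x)=-b+u^\top\psi(x).$$
Then $\|\psi(x)\|^2\le\min\{N,7\theta N\}$. Given $x_i=1$, the mean of $\|x\|_1$ is at most $3\theta N$, so the indicator equals one with probability at least $\frac12$. Therefore
$$\mathbb E[x_i\psi_i]\ge\theta/4,\qquad\|\mathbb E[x_i\psi]\|\le\theta .$$
The second bound follows from Cauchy–Schwarz, since $\mathbb E(w^\top\psi)^2\le\theta\|w\|^2$. Also define $\Psi(w)=\mathbb E(w^\top\psi-b)_+$.

To keep $\eta$ bounded, we take the input distribution to be the empirical distribution of $N^6$ independent draws of $x$. Write $\widehat{\mathbb E}$ and $\widehat\Psi$ for the empirical quantities. Consider
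$$\sup_{\|w\|\le\sqrt N}|\widehat\Psi(w)-\Psi(w)|+\sum_i\Big(|\widehat{\mathbb E}x_i-\theta|+\|\widehat{\mathbb E}[x_i\psi]-\mathbb E[x_i\psi]\|\Big).\tag{3}$$
The map $t\mapsto(t-b)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) bound the mean of the supremum by $4N^{-2}$. Second moments bound the mean of the sum by $2N^{-3/2}$. Since $a\theta\ge1/(8N)$, we can fix a sample for which (3) is at most $a\theta/100$.

Suppose that a learner succeeds on this input distribution with $q$ queries, where
$$m:=q+1\le c_1\rho/(100L^3).$$
Append the measurement vector $\widehat{\mathbb E}[\hat f\psi]$. Since $0\le\hat f\le1$,
$$\langle\hat f,\eta\rangle=\widehat{\mathbb E}\big[\hat f\,(\hat u^\top\psi-b)\big]\le\widehat\Psi(\hat u).\tag{4}$$

*Step II: Under $P_i$, the value $\widehat\Psi(\hat u)$ is large.* With probability at least $1-2/N$, all sample points satisfy
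$$\sigma|g^\top\psi(x)|\le\sigma\sqrt{7\theta N\cdot14L}=\sqrt{98c_1/32}\,/L\le\tfrac12 .$$
In that case $u$ is valid.

By (3), $\langle h_i,\eta\rangle$ is normal with mean at least $a\theta/6$ and standard deviation at most $2\sigma\theta\le a\theta/1000$. It exceeds $a\theta/8$ with probability at least $0.99$. The learner's guarantee and (4) give
$$P_i\big(\widehat\Psi(\hat u)\ge a\theta/16\big)\ge0.7 .$$

*Step III: Under $P_0$, it is small.* By Lemma 3 and Markov's inequality, with probability at least $0.9$,
$$\|\hat u\|_\infty\le40\sigma\sqrt L\le40\sqrt{c_1}\,a/L,\qquad\theta\|\hat u\|^2\le20\theta m\sigma^2\le10c_1a^2/L^3 .$$
Let $\lambda=2L/b$. On this event, $\lambda\|\hat u\|_\infty\le1$ and $\lambda^2\theta\|\hat u\|^2\le1$. Independence of the coordinates and $e^t\le1+t+t^2$ for $|t|\le1$ imply
$$\mathbb E_x\exp\big(\lambda\hat u^\top(x-\theta\mathbf 1)\big)\le e .$$
Using $t_+\le e^{\lambda t-1}/\lambda$, we obtain
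$$\Psi(\hat u)\le\mathbb E_x\big(\hat u^\top(x-\theta\mathbf 1)-b\big)_+\le\frac{e^{-\lambda b}}\lambda=\frac a{32LN^2}\le\frac{a\theta}{100}.$$
Since $\|\hat u\|\le\sqrt N$, (3) gives $\widehat\Psi(\hat u)\le a\theta/50$.

Steps II and III show that every $P_i$ is at total variation distance at least $0.6$ from $P_0$. However, Lemma 3 bounds the average KL divergence by $mL^3/(2c_1\rho)\le1/200$. This contradicts Pinsker's inequality. Hence $q=\Omega(\rho/L^3)=\Omega(r/\log^3r)$. ∎

**Remark 1 (Deterministic Classifiers).** Let $J=\lceil1/\varepsilon\rceil$. The average of the classifiers $\mathbf 1\{\hat f\ge j/J\}$, $1\le j\le J$, is pointwise within $\varepsilon$ of $\hat f$. Evaluating them yields a $\{0,1\}$-valued output with excess risk at most $2\varepsilon$. This costs $O(r)$ further queries when $N\ge1/\varepsilon$, which is the only case where Section 4.2 is needed.

**Remark 2 (Finite Precision).** Section 4.2 also works with answers accurate to $\tau=(\varepsilon\delta/N)^{C}$ for a large constant $C$, after adjusting $\varepsilon$ and $\delta$ by constant factors. Except with probability $\delta$, all Gaussian entries are polynomially bounded in $N/(\varepsilon\delta)$. So are all measured functions, because $\|M^{-1}\|\le\theta^{-1/2}=O(1/\varepsilon)$. Each sketch then has error at most $\zeta=\tau\cdot\operatorname{poly}(N/(\varepsilon\delta))$.

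In Step 2, test whether the observed sketch is within $\zeta$ of $GK$. If it is not, separate $GK$ from the ball of radius $\zeta$ around it, which contains $Gc$. If it is, we obtain $z\in K$ with $\|G(z-c)\|\le2\zeta$, and Lemma 5 still applies. The scores are linear in $z$ and the sketches, with polynomially bounded coefficients. Their errors therefore stay below the $\Delta/8$ needed in Step IV. The final comparison loses at most $2\tau$.

## 6. Extension: Black-Box Convex Objectives

So far, the unknown part of the risk has been linear. We now let the entire objective be unknown, as when candidates are parameter vectors and only objective values are observed.

**Theorem 3.** *Let $F$ be a $\mu$-strongly convex function on a Euclidean space, with $\Lambda$-Lipschitz gradient. Let $F^*=\min_{i\le N}F(h_i)$. Suppose that $\mu$, $\Lambda$ and a bound $\Delta_0\ge F(h_1)-F^*$ are known. For $0<\varepsilon<\Delta_0$ and $\delta\in(0,\frac14]$, put $T=\lceil5(\Lambda/\mu)\log(\Delta_0/\varepsilon)\rceil$. Then*
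$$O\big(T\sqrt{N\log(NT/\delta)}\big)$$
*evaluations of $F$ suffice to find $\hat f$ with $F(\hat f)\le F^*+\varepsilon$, with probability at least $1-\delta$.*

The bound does not depend on the dimension. Each iteration takes the better of a matching pursuit step (Mallat and Zhang 1993) and a gradient step in a random subspace. The proof is in Section EC.3.

Theorem 3 covers the logistic loss when the candidate logits are bounded by $B$. That risk is $\mathbb E\Phi(f(X))-\langle f,\eta\rangle/2$, where $\Phi(t)=\log(2\cosh(t/2))$. Outside $[-B,B]$, replace $\Phi$ by its second-order Taylor expansion at the nearer endpoint. The new objective dominates the risk, agrees with it on the candidates, and has $\Lambda/\mu=\cosh^2(B/2)$. Each of its values can be computed from one risk query.

## 7. Conclusions

Matching the best of $N$ models can take polynomially fewer risk evaluations than identifying it. We determined the number up to constants for squared loss and up to logarithms for zero-one loss. Three questions remain: the exact logarithmic factors in Theorem 2, the optimal dependence on $\Lambda/\mu$ in Theorem 3, and the complexity when the input distribution is unknown.

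## Electronic Companion: Omitted Proofs

### EC.1. Supporting Lemmas

**Proof of Lemma 2.** For every $w$,
$$w^\top c\le\Big\|\sum_iw_i\phi_i\Big\|\le\|Mw\|,$$
so $\|M^{-1}c\|\le1$. Also, $c_i=\langle Me_i,M^{-1}c\rangle$ and $\|Me_i\|^2=\|\phi_i\|^2+\lambda$. Apply Lemma 1(a) to the span of $Me_i$ and $M^{-1}c$. ∎

**Proof of Lemma 3.** Fix the seed. Replace each measurement vector by its normalized component orthogonal to the earlier ones. If that component is zero, use any new orthogonal unit vector. The resulting vectors $v_1,\dots,v_m$ determine all the original answers.

Suppose that $u\sim\mathcal N(\nu,\sigma^2I)$. By induction, given the first $t$ answers, the component of $u-\nu$ orthogonal to $v_1,\dots,v_t$ is centered isotropic normal on that complement. Answer $t$ therefore has conditional law $\mathcal N(v_t^\top\nu,\sigma^2)$. The chain rule gives
$$\mathrm{KL}(P_0\|P_i)=\frac{a^2}{2\sigma^2}\,\mathbb E_0\sum_{t=1}^mv_{t,i}^2 .$$
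Summing over $i$ proves the first claim. Under $P_0$, the answers are independent $\mathcal N(0,\sigma^2)$ variables, which proves the second. Finally, $\hat u=\mathbb E_0[u\mid\text{transcript}]$, so Jensen's inequality gives
$$\mathbb E_0\|\hat u\|_\infty\le\sigma\,\mathbb E\|g\|_\infty\le\sigma\sqrt{2\log(2N)}.\qquad∎$$

**Proof of Lemma 4.** Let $\Gamma=\|h-y\|_G^2-\|f_1-y\|_G^2$. The parallelogram law and the first two assumptions give $\|f_0-h\|_G^2\le4\Gamma$. Optimality on the segment gives
$$\|f_0-f_1\|_G^2\le\|f_0-y\|_G^2-\|f_1-y\|_G^2\le\Gamma .$$
By the triangle inequality, $\|f_1-h\|_G^2\le9\Gamma$. With $d=f_1-h$ and $e=h-y$, this reads
$$\tfrac2m\langle Ge,Gd\rangle+\tfrac{10}9\|d\|_G^2\le0 .$$
The distortion bound now yields
$$
\begin{aligned}
\|f_1-y\|^2-\|h-y\|^2&=2\langle e,d\rangle+\|d\|^2\\
&\le2\vartheta\|e\|\|d\|-\big(\tfrac{10}9(1-\vartheta)-1\big)\|d\|^2\\
&\le2\vartheta\|e\|\|d\|-\tfrac1{18}\|d\|^2\le18\vartheta^2\|e\|^2 .\qquad∎
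\end{aligned}
$$

**Proof of Lemma 5.** Put $t_0=8W/\sqrt m$ and
$$T=\Big\{\frac{z-c}{\|z-c\|}:\ z\in K,\ \|z-c\|\ge t_0\Big\}.$$
There is nothing to prove if $T$ is empty. Let $B=\max_{z\in K}\|z\|$. By symmetry of $K$, $\sqrt{2/\pi}\,B\le W$. Every $z$ in the definition of $T$ satisfies $\|c\|/\|z-c\|\le1+B/t_0$. Bounding the contributions of $z$ and $c$ separately,
$$\mathbb E\max_{u\in T}g^\top u\le\frac W{t_0}+\sqrt{\frac2\pi}\Big(1+\frac B{t_0}\Big)\le\frac{\sqrt m}4+1 .$$
Apply Lemma 1(c) with $t=\sqrt m/4$. With the stated probability, every $u\in T$ satisfies
$$\|Gu\|\ge\sqrt{m-1}-\sqrt m/2-1\ge\sqrt m/4 .$$
This is the claim. ∎

### EC.2. Section 5.2 Omitted Proofs

**Proof of Proposition 1.** Let $X$ be uniform on $n$ points, and let $\psi_1,\dots,\psi_n$ be the rows of a $\pm1$ Hadamard matrix. Use the classifiers $(1+\psi_i)/2$ or the regression models $\psi_i/(2\sqrt n)$, repeating candidates if $N>n$. For $\eta=\sum_iu_i\psi_i$, their risks are, respectively,
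$$\frac12-\frac{u_i}2\qquad\text{and}\qquad1+\frac1{4n}-\frac{u_i}{\sqrt n}.$$

*Deterministic learners.* Run a learner with at most $n/2-1$ queries on $u=0$. The vectors $u$ that leave its answers and the risk of its output unchanged form a subspace of dimension at least $n/2$. The projection $\Pi$ onto this subspace has a diagonal entry $\Pi_{ii}\ge\frac12$.

Take $u=\Pi e_i/\sqrt n$. This is valid and has $u_i\ge1/(2\sqrt n)$. The output has zero-one risk $\frac12$, or squared risk at least $1$. Candidate $i$ is better by at least $1/(4\sqrt n)$ or $1/(4n)$, respectively. In both cases the learner fails.

*Proper learners.* Apply Lemma 3 in dimension $n$, with
$$t=\sqrt{2\log(80n)},\qquad\sigma=\frac1{4t\sqrt n},\qquad a=3\sigma t .$$
With probability at least $0.95$, we have $\|g\|_\infty\le t$ and $\|\sum_jg_j\psi_j\|_\infty\le t\sqrt n$. Under model $i$, the vector $u$ is then valid, and $u_i-u_j\ge1/(4\sqrt n)$ for all $j\ne i$. So candidate $i$ is the only acceptable output.

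The learner therefore outputs candidate $i$ with $P_i$-probability at least $0.7$. Under $P_0$, these probabilities average to $1/n\le\frac12$. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $0.08$. A learner with $q\le n$ queries thus has $9t^2q/(2n)\ge0.08$. ∎

**Proof of Corollary 1.** Let $V$ be the span of all candidates and $y$ the projection of $\eta$ onto $V$. Set
$$\ell=2k\log(eN/k)+\log(2/\delta),\qquad m=\lceil20C_0\sqrt{N\ell}\rceil .$$
If $m\ge\dim V$, measure $y$ and output it. Otherwise, measure $Gy$ and $Zy$ as in Section 4.1.

Let $\mathcal U$ be the family of spans of $k$ candidates. Let $f_0$ minimize $\|\cdot-y\|_G$ over $\bigcup_{U\in\mathcal U}U$. Let $f_1$ minimize it over $\bigcup_{U\in\mathcal U}(\mathbb Rf_0+U)$. Output $f_2=f_1+Z^\dagger(Zy-Zf_1)$.

Fix a best $k$-term combination $h$. The subspaces $U+U'+\operatorname{span}(h,y)$, for $U,U'\in\mathcal U$, have dimension at most $3\ell$, and there are at most $(eN/k)^{2k}$ of them. By Lemma 1(a), $G$ has distortion $\vartheta=C_0\sqrt{\ell/m}$ on all of them with probability at least $1-\delta/2$. The inequalities (2) hold with $n=N$. Lemma 4 and Lemma 1(b) give $\|f_2-y\|\le\|h-y\|$ with total failure probability at most $\delta$. ∎

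### EC.3. Section 6 Omitted Proofs

**Proof of Theorem 3.** Restrict $F$ to the span $V$ of the candidates, and start at $f=h_1$. Set
$$\ell=\log\frac{(N+1)T}\delta,\qquad m=\lceil8C_0\sqrt{N\ell}\rceil,\qquad\zeta=\frac{\sqrt{\mu\varepsilon}}{100}.$$
In one iteration, let $d=\nabla F(f)$. A finite difference with step $s$ along a unit vector approximates the directional derivative within $\Lambda s/2$. By taking $s$ small, we can approximate any known linear function of the measured derivatives within $\zeta$.

If $m\ge\dim V$, use $V$ as the only trial subspace. Otherwise, let $u_i=(h_i-f)/\|h_i-f\|$ for $h_i\ne f$. Estimate each $\langle d,u_i\rangle$ by $\langle Gd,Gu_i\rangle/m$, with a fresh Gaussian matrix $G$. Use two trial subspaces: the line through the $u_i$ with the largest absolute estimate, and the row space of an independent Gaussian matrix with $m$ rows.

For each trial subspace, let $q$ be the projection of $d$ onto it. Compute $\hat q$ in that subspace with $\|\hat q-q\|\le\zeta$, and evaluate $F(f-\hat q/\Lambda)$. Move to the best of the trial points and $f$. The iteration uses $O(m)$ evaluations.

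Suppose that $\Delta=F(f)-F^*>\varepsilon$, and let $\alpha=\max_i|\langle d,u_i\rangle|$. Strong convexity gives $\Delta\le\alpha^2/(2\mu)$, so $\zeta\le\alpha/100$. We claim that, except with probability $(N+1)e^{-\ell}$, some trial subspace has $\|q\|\ge\alpha/2$.

The claim is clear if $m\ge\dim V$. Otherwise $m\ge64C_0^2\ell$. With $\vartheta=C_0\sqrt{\ell/m}$, Lemma 1(a) bounds every estimation error by $\vartheta\|d\|+\zeta$. There are two cases.

- If $\alpha\ge5\vartheta\|d\|$, the chosen line has $\|q\|\ge\alpha-2(\alpha/5+\zeta)\ge\alpha/2$.
- If $\alpha<5\vartheta\|d\|$, Lemma 1(b) shows that the random subspace has
$$\|q\|^2\ge\frac m{2N}\|d\|^2\ge\frac{m^2\alpha^2}{50C_0^2N\ell}\ge\alpha^2 .$$

By smoothness, the corresponding trial point decreases $F$ by at least
$$\frac{\|q\|^2-\|\hat q-q\|^2}{2\Lambda}\ge\frac{\alpha^2}{10\Lambda}\ge\frac\mu{5\Lambda}\Delta .$$
A union bound covers all $T$ iterations with probability at least $1-\delta$. Since $(1-\mu/(5\Lambda))^T\Delta_0\le\varepsilon$, the theorem follows. ∎
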